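# The Price of Protecting a Baseline in Bandits and Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner in an adversarial bandit problem, or in a repeated extensive-form game with bandit feedback, is handed a baseline strategy and must keep its regret against it below a budget $B$. We determine how small its regret against all other strategies can then be. The answer is governed by the chi-squared capacity of the $\epsilon$-greedy perturbations of the baseline. In terms of this capacity, we give an efficient algorithm and a lower bound against adaptive adversaries. They match up to logarithmic factors for every baseline and every $B\ge1$, on every game tree in which each play ends with a choice of the learner. The baseline need not have full support, and the depth of the tree does not enter the gap. For multi-armed bandits, we determine the trade-off up to universal constants. In particular, if the smallest baseline probability is $\delta$ and $T\ge\delta^{-2}$, the optimal regret under a unit budget is $\Theta(\sqrt{T\log T/\delta})$. This closes the gap between the known bounds of order $\sqrt{T}/\delta$ and $\sqrt{T/\delta}$.

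## 1 Introduction

In the non-stochastic multi-armed bandit problem (Auer et al., 2002), a learner repeatedly picks one of $K$ actions and sees only the loss of that action. Over $T$ rounds, it can keep its regret against every fixed strategy of order $\sqrt{KT}$. This guarantee treats all strategies alike, whereas applications often single one out. A recommender system has a policy already in production, and a clinical trial has a fixed randomized design. One would like to improve on such a *baseline* when possible, without ever doing noticeably worse.

The same concern arises in repeated zero-sum games, under the name of safe opponent exploitation (Ganzfried and Sandholm, 2015). A minimax strategy secures the value of the game, but it may forgo a linear gain against a weak opponent. A no-regret algorithm collects that gain, but it may fall short of the value by an amount of order $\sqrt T$. A learner with constant regret against the minimax strategy and sublinear regret against all others has both advantages.

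Under bandit feedback these goals conflict. To learn about an action that the baseline rarely plays, the learner must depart from the baseline, and the adversary can charge it for doing so. In this work, we quantify this conflict for a given baseline, budget and game tree.

### 1.1 Prior Results

With full information, protecting a baseline is nearly free. Even-Dar et al. (2008) obtain constant regret against a fixed mixture of experts, while the regret against the best expert grows only by logarithmic factors. See also Koolen (2013) and Sani et al. (2014).

Lattimore (2015) showed that bandit feedback changes the picture. If the regret against one arm is at most $B\le\sqrt{KT}$, the regret against some other arm is at least of order $\min\{T,KT/B\}$. He matched this bound in the stochastic case, and up to a logarithmic factor in the adversarial case.

Müller et al. (2025) observed that a randomized baseline can escape this obstruction. If it gives every action probability at least $\delta$, their algorithm has constant regret against it and regret $\widetilde O(\sqrt T/\delta)$ against every arm. They extend this to extensive-form games, with further factors polynomial in the number of information sets and in the depth. Their lower bound is of order $\sqrt{T/\delta}$ and concerns a particular baseline. Hu et al. (2026a,b) carry the approach to delayed feedback and to combinatorial semi-bandits.

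These results leave open the correct dependence on $\delta$. To our knowledge, they also leave open how the price depends on the rest of the baseline, on the shape of the tree and on the budget. In particular, they do not cover extensive-form baselines without full support, such as a minimax strategy that avoids dominated actions.

### 1.2 Contributions

Our starting point is the work of Eldowa et al. (2024) on bandits with mediator feedback. They show that the second moment of suitably centred importance-weighted losses is bounded by a mutual chi-squared-information. The regret against a set of similar policies is therefore controlled by a capacity, which can be far below one. One of their examples is the family of $\epsilon$-greedy policies. They do not consider baselines, but regret is affine in the comparator:
$$R_T\big((1-\epsilon)q+\epsilon w\big)=(1-\epsilon)R_T(q)+\epsilon R_T(w).\tag{1}$$
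Trading regret against $q$ for regret against every $w$ is thus closely tied to competing with the $\epsilon$-greedy perturbations of $q$.

In Section 3, we define a normalized capacity $D_\epsilon$ of these perturbations on any game tree. We give an algorithm with regret $\widetilde O(\epsilon\sqrt{D_\epsilon T})$ against the baseline and $\widetilde O(\sqrt{D_\epsilon T})$ against all strategies.

In Section 4, we show that this curve, parametrized by $\epsilon$, is the optimal trade-off up to logarithmic factors. The lower bound holds for each tree and each baseline separately. Under a unit budget, the optimal regret is $\widetilde\Theta(\min\{T,\sqrt{D_0T}\})$. With $X$ information sets and sequence-form baseline probabilities at least $\delta$, this is at most $\widetilde O(\sqrt{XT/\delta})$.

In Section 5, we remove all logarithmic gaps for multi-armed bandits. Up to constant factors in $R$, regret $R\in[\sqrt{KT},T]$ requires, and is achievable with, the budget
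$$\frac TR\sum_{a=1}^K\exp\Big(-\frac{q(a)R^2}{T}\Big).$$
This formula closes the gap of Müller et al. (2025), including the logarithm. It also contains the rate $KT/B$ as a special case.

### 1.3 Additional Related Works

Splitting a decision into a direction and a magnitude is a standard device in comparator-adaptive learning (Cutkosky and Orabona, 2018; van der Hoeven et al., 2020). So is cancelling a stability term by a correction to the losses (Chen et al., 2021; Jacobsen and Cutkosky, 2022). We use both.

Our direction learner is of the dilated-entropy type used in extensive-form games (Kozuno et al., 2021; Bai et al., 2022; Fiegel et al., 2023). A close relative of $D_0$, together with node-dependent learning rates, appears in the analysis of fixed sampling policies by Fiegel et al. (2024). The adversary of Section 4 makes hidden information worthless as soon as it is revealed, in the spirit of Kyle (1985).

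Conservative bandits (Wu et al., 2016) ask for a fixed fraction of a baseline's reward at all times. That requirement allows a shortfall growing linearly with time, and is different from ours.

## 2 Preliminaries

We first collect the information-theoretic facts that we need, and then state the problem.

### 2.1 Information Theory Background

For distributions on a finite set, $\chi^2(P\|Q)=\sum_zP(z)^2/Q(z)-1$. Let $\tau$ be a distribution over a finite set $\Theta$ of distributions, with mixture $\psi=\sum_\theta\tau(\theta)\theta$. The mutual chi-squared-information is
$$Q_\tau(\Theta)=\sum_\theta\tau(\theta)\,\chi^2(\theta\|\psi),$$
and the capacity of $\Theta$ is $\mathcal C(\Theta)=\sup_\tau Q_\tau(\Theta)$.

If $Z\sim\psi$ and $\ell$ takes values in $[0,1]$, expanding the expectation gives
$$\mathbb E\sum_\theta\tau(\theta)\Big(\frac{\theta(Z)}{\psi(Z)}\ell(Z)-\ell(Z)\Big)^2\le Q_\tau(\Theta).\tag{2}$$
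This is the observation of Eldowa et al. (2024) on which we build.

We also use two standard facts about the KL-divergence. Between Bernoulli distributions with means $a$ and $b$, it is at most $(a-b)^2/(b(1-b))$. For any event $E$, data processing gives
$$P(E)\log\frac1{Q(E)}\le \mathrm{KL}(P\|Q)+\log2.\tag{3}$$

### 2.2 Problem Setting

The learner knows a finite rooted tree with leaf set $\mathcal Z$, where $K=|\mathcal Z|\ge2$. At a *decision node* (an information set), the learner selects a child. At an *observation node*, the adversary does. This is how an extensive-form game appears to a player with perfect recall. A single decision node with $K$ leaves is the $K$-armed bandit.

We call the tree *regular* if the parent of every leaf is a decision node with at least two children. The usual episodic model, with a fixed number of moves and at least two actions per move, is regular. Our algorithm does not need regularity.

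A pure strategy selects a child at each decision node. We identify it with the indicator $u\in\{0,1\}^{\mathcal Z}$ of the leaves consistent with it, and write $\mathcal W$ for the convex hull of these vectors. The set $\mathcal N$ is defined in the same way for the adversary. A pair of pure strategies has exactly one leaf in common, so
$$\sum_zw(z)\nu(z)=1\qquad\text{for all }w\in\mathcal W,\ \nu\in\mathcal N.\tag{4}$$

In round $t$, the learner picks $p_t\in\mathcal W$ as a function of its past observations. Private randomization adds nothing, since $p_t$ can be replaced by its conditional mean given those observations. The adversary picks $\nu_t\in\mathcal N$ and $\ell_t\in[0,1]^{\mathcal Z}$. It may randomize, and it knows the learner's algorithm and the past. A leaf $Z_t$ is then drawn with probability $p_t(z)\nu_t(z)$, and the learner observes only $(Z_t,\ell_t(Z_t))$.

With $L_t(w)=\sum_zw(z)\nu_t(z)\ell_t(z)$, the regret against $w\in\mathcal W$ is
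$$R_T(w)=\mathbb E\sum_{t=1}^T\big(L_t(p_t)-L_t(w)\big).$$
We write $\mathbb E_t$ for the expectation given the past and $(\nu_t,\ell_t)$.

Fix a baseline $q\in\mathcal W$. For $B>0$, let $R^*(B)$ be the infimum of all $R$ for which some learner guarantees, against every adversary,
$$R_T(q)\le B\qquad\text{and}\qquad\max_{w\in\mathcal W}R_T(w)\le R.$$
Always playing $q$ shows that $R^*(B)\le T$. If $q$ is a minimax strategy of a zero-sum game with value $v$, the first condition bounds the expected total loss by $vT+B$.

## 3 The Capacity Around a Baseline: An Improved Regret Bound

### 3.1 The Local Capacity

For $\epsilon\in(0,1]$, we define the *local capacity* of the baseline as
$$D_\epsilon=\sup_{w\in\mathcal W}\sum_{z}\frac{w(z)}{(1-\epsilon)q(z)+\epsilon w(z)},$$
with $0/0=0$. We also set $D_0=\max_{w\in\mathcal W}\sum_zw(z)/q(z)$, which is infinite unless $q$ has full support.

To explain the name, consider $K$ arms and the $\epsilon$-greedy set $\Theta_\epsilon=\{(1-\epsilon)q+\epsilon e_a:a\in[K]\}$. Then
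$$Q_w(\Theta_\epsilon)=\epsilon^2\sum_a\frac{w(a)(1-w(a))}{(1-\epsilon)q(a)+\epsilon w(a)}.$$
Hence $\epsilon^2D_\epsilon/8\le\mathcal C(\Theta_\epsilon)\le\epsilon^2D_\epsilon$, where the first inequality follows by averaging $w$ with the uniform distribution.

The next lemma provides a strategy $\rho$, which sets the learning rates of our algorithm, and a strategy $\nu^*$, which drives the lower bound.

**Lemma 1.** *Let $\epsilon\in(0,1]$.*

1. *There is $w^*\in\mathcal W$ such that $\rho=(1-\epsilon)q+\epsilon w^*$ is positive and*
$$G:=\sum_z\frac{w^*(z)}{\rho(z)}=\max_{w\in\mathcal W}\sum_z\frac{w(z)}{\rho(z)},\qquad K\le G\le D_\epsilon\le2G.$$
2. *There is $\nu^*\in\mathcal N$ with $\nu^*(z)\ge1/(G\rho(z))$ for all $z$.*
3. *On $[0,1]$, $D_\epsilon$ is non-increasing. On $(0,1]$, $\epsilon D_\epsilon$ is non-decreasing. Moreover, $D_1=K$.*

*Proof.* Let $w^*$ maximize $\sum_z\log((1-\epsilon)q(z)+\epsilon w(z))$ over $\mathcal W$. Since $\mathcal W$ contains a positive vector, $\rho$ is positive. The first-order optimality condition is the stated identity. Taking $w=\rho$ gives $G\ge K$, and $G\le D_\epsilon$ holds by definition. For every $w$,
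$$\frac{w(z)}{(1-\epsilon)q(z)+\epsilon w(z)}\le\frac{w(z)}{\rho(z)}+\frac{w^*(z)}{\rho(z)}.$$
Indeed, the first term on the right suffices if $w(z)\ge w^*(z)$, and the second suffices otherwise. Summing gives $D_\epsilon\le2G$.

For the second claim, put $g(z)=1/\rho(z)$ at the leaves. Extend $g$ upwards by taking maxima at decision nodes and sums at observation nodes, so that its value at the root is $G$. Let $\nu^*$ select the child $c$ of an observation node $v$ with probability $g(c)/g(v)$. The product of the ratios $g(\text{child})/g(\text{parent})$ along the path to $z$ is $g(z)/G$. Each ratio is at most one, and $\nu^*(z)$ is the product of a subset of them.

For the third claim, let $\epsilon<\lambda$ and $s=(\lambda-\epsilon)/(1-\epsilon)$. Then
$$(1-\lambda)q+\lambda w=(1-s)\big((1-\epsilon)q+\epsilon w\big)+sw.$$
By the convexity of $x\mapsto1/x$, we get $D_\lambda\le(1-s)D_\epsilon+sK\le D_\epsilon$. This includes $\epsilon=0$, as $D_0\ge K$. Each ratio $\epsilon w(z)/((1-\epsilon)q(z)+\epsilon w(z))$ is non-decreasing in $\epsilon$, and hence so is $\epsilon D_\epsilon$. The value of $D_1$ is immediate. ∎

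### 3.2 A Regret Bound in Terms of the Local Capacity

Algorithm 1 has two parts. The first proposes a strategy $w_t$ with small regret against all of $\mathcal W$. The second runs EXP4 over two policies: the proposal $w_t$ and its $\epsilon$-greedy version $b_t=(1-\epsilon)q+\epsilon w_t$.

The chi-squared-information of this pair is at most $D_\epsilon$ times the weight on $w_t$. A constant surcharge on the loss of $w_t$ therefore cancels the whole variance term, and the surcharge is not paid when competing with $b_t$.

Fix $\epsilon$, write $D=D_\epsilon$, and take $\rho$ from Lemma 1. Every leaf is consistent with some pure strategy, so $1\le D\rho(z)\le D$. We define the *level* of a leaf as $k(z)=\max\{1,\lceil\log_2(D\rho(z))\rceil\}$. Thus
$$D\rho(z)\le2^{k(z)}\le2D\rho(z),\qquad k(z)\le M:=\lceil\log_2D\rceil.\tag{5}$$
The level $k(v)$ of a node is the smallest level of a leaf below it, and $K(v)$ is the number of leaves below it.

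---

**Algorithm 1: Learning around a baseline**

**Input:** $\epsilon\in[1/T,1]$.

**Initialize:** $\Phi_1(z)=0$ for all leaves, $y_1=\epsilon$, and
$$\eta=\sqrt{\frac{M\log K}{4DT}},\qquad\eta_x=2^{k(x)}\eta,\qquad\alpha=\sqrt{\frac{\log(e/\epsilon)}{16DT}},\qquad\kappa=4\alpha D.$$

**For** $t=1,\dots,T$:

1. Extend $\Phi_t$ to the tree. At an observation node, sum over the children. At a decision node $x$ with children $c$, set
$$\Phi_t(x)=-\frac1{\eta_x}\log\sum_c\frac{K(c)}{K(x)}e^{-\eta_x\Phi_t(c)}.$$
2. Let $w_t$ select the child $c$ of each decision node $x$ with probability proportional to $K(c)e^{-\eta_x\Phi_t(c)}$.
3. Set $b_t=(1-\epsilon)q+\epsilon w_t$ and $s_t=y_t/(1+y_t)$. Play $p_t=(1-s_t)b_t+s_tw_t$.
4. Observe $(Z_t,\ell_t(Z_t))$. Set $\xi_t=\ell_t(Z_t)/p_t(Z_t)$ and $\widehat L_t(w)=w(Z_t)\xi_t$.
5. Set $\Phi_{t+1}(z)=\Phi_t(z)+\xi_t\mathbb I\{z=Z_t\}$ at the leaves, and
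$$y_{t+1}=y_t\exp\big(-\alpha(\widehat L_t(w_t)-\widehat L_t(b_t)+\kappa)\big).$$

---

Both $D$ and $\rho$ are computed once, by concave maximization. After that, a round involves only the nodes on the path to $Z_t$ and their children.

**Theorem 2.** *Let $\Lambda=5\sqrt{\log(e/\epsilon)}+4\sqrt{M\log K}$. On any tree, for any baseline and any adversary, Algorithm 1 satisfies*
$$R_T(q)\le\epsilon\Lambda\sqrt{D_\epsilon T}\qquad\text{and}\qquad\max_{w\in\mathcal W}R_T(w)\le\Lambda\sqrt{D_\epsilon T}.$$

*Proof.* We have $p_t=(1-\lambda_t)q+\lambda_tw_t$ for some $\lambda_t\in[\epsilon,1]$, and $w_t$ is positive. Hence $\mathbb E_t\widehat L_t(w)=L_t(w)$ for all $w$. The first two steps show that, for every $w\in\mathcal W$,
$$\mathbb E\sum_t\big(L_t(w_t)-L_t(w)\big)\le4\sqrt{DTM\log K}.\tag{6}$$

*Step 1: the potential at the root grows by almost $L_t(w_t)$.* In round $t$, the potential changes only on the path to $Z_t$. Observation nodes pass the increment upwards unchanged. Consider a decision node $x$ at which $w_t$ follows the path with probability $\pi$. It turns an increment $\xi_{\rm in}$ of the child into the increment $\xi_{\rm out}$ given by
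$$1-e^{-\eta_x\xi_{\rm out}}=\pi\,(1-e^{-\eta_x\xi_{\rm in}}).$$

Levels are non-decreasing along the path, so the decision nodes of each level form a consecutive block. The same identity holds for a whole block, with $\pi$ the product of its probabilities. Jensen's inequality, together with $1-e^{-a}\le a$ and $1-e^{-a}\ge a-a^2/2$ for $a\ge0$, gives
$$\pi\xi_{\rm in}\big(1-\eta_x\xi_{\rm in}/2\big)_+\le\xi_{\rm out}\le\pi\xi_{\rm in}.$$
In particular, all increments lie in $[0,\xi_t]$.

By (5), the rates of the blocks sum to at most $2^{k(Z_t)+1}\eta\le4\eta D\rho(Z_t)$. Multiplying the lower bounds and using $\prod_j(1-a_j)_+\ge1-\sum_ja_j$, we obtain
$$\Phi_{t+1}(\text{root})-\Phi_t(\text{root})\ge\widehat L_t(w_t)-2\eta D\,\rho(Z_t)w_t(Z_t)\xi_t^2.$$

Coordinatewise, we have
$$\big(\lambda_tq+(1-\lambda_t)w_t\big)p_t-qw_t=\lambda_t(1-\lambda_t)(q-w_t)^2\ge0,$$
and also $\epsilon w_t\le p_t$. Since $\rho\le q+\epsilon w^*$, identity (4) gives
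$$\mathbb E_t\big[\rho(Z_t)w_t(Z_t)\xi_t^2\big]\le\sum_z\nu_t(z)\frac{\rho(z)w_t(z)}{p_t(z)}\le\sum_z\nu_t(z)\big(\lambda_tq(z)+(1-\lambda_t)w_t(z)+w^*(z)\big)=2.$$
As $\Phi_1(\text{root})=0$, it follows that
$$\mathbb E\sum_tL_t(w_t)\le\mathbb E\,\Phi_{T+1}(\text{root})+4\eta DT.$$

*Step 2: the potential at the root is at most the loss of any strategy plus a penalty.* Fix a pure strategy $u$, and let $c_x$ be its choice at $x$. Keeping only the term $c_x$ in each soft minimum gives
$$\Phi_{T+1}(\text{root})\le\sum_t\widehat L_t(u)+\sum_{x}\frac1{\eta_x}\log\frac{K(x)}{K(c_x)},$$
where $x$ ranges over the decision nodes consistent with $u$.

Among those of level $k$, let $A$ be the set of nodes with no other such node below them. The subtrees rooted in $A$ are disjoint, and each contains a leaf of level $k$. By changing $u$ inside these subtrees, we obtain a pure strategy consistent with at least $|A|$ leaves of level $k$. Each such leaf has $1/\rho(z)\ge D2^{-k}$, so Lemma 1 forces $|A|\le2^k$.

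Every level-$k$ node in the sum lies on the path from the root to a node of $A$. Along any one path, the non-negative terms $\log(K(x)/K(c_x))$ add up to at most $\log K$. Level $k$ therefore contributes at most $2^k\log K/(2^k\eta)$, and the whole penalty is at most $M\log K/\eta$. With Step 1 and the value of $\eta$, this proves (6) for pure strategies, and by linearity for all of $\mathcal W$.

*Step 3: mixing the two policies.* Define the centred estimates
$$\zeta_t=\widehat L_t(b_t)-\ell_t(Z_t),\qquad\zeta_t'=\widehat L_t(w_t)-\ell_t(Z_t).$$
Both are at least $-1$, and $(1-s_t)\zeta_t+s_t\zeta_t'=0$. Apply (2) to the two distributions $b_t\nu_t$ and $w_t\nu_t$, whose ratios to $p_t\nu_t$ do not involve the unknown $\nu_t$:
$$\mathbb E_t\big[(1-s_t)\zeta_t^2+s_t\zeta_t'^2\big]\le(1-s_t)\sum_z\frac{\nu_t(z)b_t(z)^2}{p_t(z)}+s_t\sum_z\frac{\nu_t(z)w_t(z)^2}{p_t(z)}-1\le s_tD.\tag{7}$$
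For the last inequality, the first term is at most one, because $(1-s_t)b_t\le p_t$. The second is at most $s_tD_{\lambda_t}\le s_tD$, because $\nu_t(z)w_t(z)\le1$.

Now let
$$W_t=\exp\Big(-\alpha\sum_{i<t}\zeta_i\Big)+\epsilon\exp\Big(-\alpha\sum_{i<t}(\zeta_i'+\kappa)\Big),$$
and note that $s_t$ is the share of the second term. Since $\epsilon\ge1/T$, we have $16\alpha^2D\le1$, and in particular $\alpha\le1$. Using $e^{-a}\le1-a+a^2$ for $a\ge-1$ and then (7),
$$\mathbb E_t\log\frac{W_{t+1}}{W_t}\le-\alpha s_t\kappa+2\alpha^2s_tD+2\alpha^2s_t\kappa^2=\alpha s_t\kappa\Big(-\frac12+8\alpha^2D\Big)\le0.$$

Thus $\mathbb E\log W_{T+1}\le\log(1+\epsilon)\le\epsilon$. Bounding $W_{T+1}$ from below by each of its two terms yields
$$\mathbb E\sum_t\big(L_t(p_t)-L_t(b_t)\big)\le\frac\epsilon\alpha\le4\epsilon\sqrt{DT},$$
$$\mathbb E\sum_t\big(L_t(p_t)-L_t(w_t)\big)\le\frac{\log(e/\epsilon)}\alpha+\kappa T=5\sqrt{DT\log(e/\epsilon)}.$$
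Adding (6) to the second inequality bounds $R_T(w)$. Since $L_t(b_t)-L_t(q)=\epsilon(L_t(w_t)-L_t(q))$, adding $\epsilon$ times (6) to the first inequality bounds $R_T(q)$. ∎

Whenever $D_\epsilon\le T$, the logarithmic factor satisfies
$$\Lambda\le\Lambda_0:=11\sqrt{\log K\,\log(eT)}.\tag{8}$$

### 3.3 Examples

#### 3.3.1 Baselines with Full Support

Let $\delta=\min_zq(z)$. We have
$$\tfrac12\min\{D_0,1/\epsilon\}\le D_\epsilon\le D_0.\tag{9}$$
For the lower bound, use a pure strategy attaining $D_0$ if $\epsilon\le\delta$. Otherwise, use a pure strategy consistent with a leaf of baseline probability $\delta$. This argument also covers $\delta=0$.

If $\Lambda_0\sqrt{D_0T}<T$, run Algorithm 1 with $\epsilon=1/T$. Otherwise, play $q$. In both cases we obtain
$$R^*(1)\le11\sqrt{D_0T\log K\,\log(eT)}.\tag{10}$$
On a regular tree with $X$ decision nodes, a pure strategy is consistent with at most $X$ leaves, so $D_0\le X/\delta$. Equality holds for a contextual bandit with $X$ contexts, each having an action of probability $\delta$.

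#### 3.3.2 Deterministic Baselines

Let $q$ be a pure strategy on a regular tree. Each leaf in its support has a sibling subtree outside the support, and these subtrees are disjoint. At least half of the leaves therefore have $q(z)=0$, so
$$K/(2\epsilon)\le D_\epsilon\le K/\epsilon.$$
Up to logarithmic factors, the two bounds of Theorem 2 have product $KT$.

## 4 Lower Bounds

### 4.1 A Lower Bound for Every Tree and Baseline

By (1), it suffices to force regret against the $\epsilon$-greedy perturbations of $q$. We hide a bit at each leaf and centre its effect on the loss at its posterior mean. A comparator who knows the bits then gains, while the learner never does. The learner can erase this advantage by visiting leaves often, so we add a charge per visit that makes this unprofitable.

**Theorem 3.** *Fix a regular tree, a baseline $q$ and $\epsilon\in(0,1]$. For every learner, there are an adversary and $w\in\mathcal W$ such that*
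$$(1-\epsilon)R_T(q)+\epsilon R_T(w)\ge\frac\epsilon{32}\min\big\{T,\sqrt{D_\epsilon T}\big\}.$$

*Proof.* Take $w^*,\rho,G,\nu^*$ from Lemma 1, and set
$$\Delta=\frac14\min\Big\{1,\sqrt{D_\epsilon/T}\Big\},\qquad\omega_z=\frac{w^*(z)}{G\rho(z)},\qquad\beta_z=\frac{\Delta}{16}\cdot\frac{\epsilon w^*(z)}{\rho(z)}.$$
Then $\sum_z\omega_z=1$, $\omega_z\le\nu^*(z)w^*(z)$ and $\beta_z\le\Delta/16$.

*The adversaries.* For $\theta\in\{0,1\}^{\mathcal Z}$, the adversary always plays $\nu^*$. It draws the losses $\ell_t(z)$ as conditionally independent Bernoulli variables with means
$$\tfrac12+\beta_z-\Delta\big(\theta_z-m_t(z)\big).$$
Here $m_1(z)=1/2$. Writing $V_t(z)=m_t(z)(1-m_t(z))$, we update only the coordinate $z=Z_t$, by
$$m_{t+1}(z)=m_t(z)-\frac{\Delta V_t(z)}{1/4-\beta_z^2}\Big(\ell_t(z)-\frac12-\beta_z\Big).$$

Draw $\theta$ uniformly at random. The update is Bayes' rule. By induction, given the learner's observations before round $t$, the bits are therefore independent with means $m_t(z)$. In particular, $\ell_t(z)$ has conditional mean $1/2+\beta_z$.

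A visit to $z$ decreases $V_t(z)$ in expectation by $\Delta^2V_t(z)^2/(1/4-\beta_z^2)\le\Delta^2/2$. Let $N_z$ be the expected total number of visits to $z$. Then, for all $t$,
$$\mathbb E\,V_t(z)\ge\frac14-\frac{\Delta^2}2N_z.\tag{11}$$
The learner's expected total loss is $T/2+\sum_z\beta_zN_z$.

*The comparator.* Given a pure strategy $u$, define $u^\theta$ as follows. For each leaf $z$ with $u(z)=1$ and $\theta_z=0$, switch the choice at the parent of $z$ to a fixed other child, and continue below that child by a fixed rule. The subtrees entered in this way are disjoint from each other and from the support of $u$. Hence $u^\theta(z)-u(z)\theta_z$ does not depend on $\theta_z$.

Write $w^*$ as a mixture of pure strategies $u$, and let $w^\theta$ be the same mixture of the $u^\theta$. The conditional covariance of $w^\theta(z)$ and $\theta_z$ is then $w^*(z)V_t(z)$.

Put $v^\theta=(1-\epsilon)q+\epsilon w^\theta$. From $(1-\epsilon)q\le\rho$, $\beta_z\le\Delta/16$ and (4),
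$$\sum_z\nu^*(z)v^\theta(z)\beta_z\le\frac{\epsilon\Delta}{16}\sum_z\nu^*(z)\big(w^*(z)+w^\theta(z)\big)=\frac{\epsilon\Delta}8.$$
Consequently,
$$\mathbb E\,L_t(v^\theta)\le\frac12+\frac{\epsilon\Delta}8-\epsilon\Delta\sum_z\omega_z\,\mathbb E\,V_t(z).$$

*The regret.* Sum over $t$, apply (11), and use $\beta_z=\epsilon\Delta\omega_zG/16$. The regret against $v^\theta$, averaged over $\theta$, is at least
$$\frac{\epsilon\Delta T}8+\epsilon\Delta\sum_z\omega_zN_z\Big(\frac G{16}-\frac{\Delta^2T}2\Big).$$
The bracket is non-negative, because $\Delta^2T/2\le D_\epsilon/32\le G/16$. Some fixed $\theta$ therefore has $R_T(v^\theta)\ge\epsilon\Delta T/8$. By (1), this is the claim with $w=w^\theta$. ∎

### 4.2 The Optimal Trade-off

By Lemma 1, $D_\epsilon$ is continuous on $(0,1]$, and $\epsilon\sqrt{D_\epsilon T}$ increases strictly from $0$ to $\sqrt{KT}$. Let $\epsilon_B$ solve
$$\epsilon\sqrt{D_\epsilon T}=\min\{B,\sqrt{KT}\},$$
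and define $r(B)=\sqrt{D_{\epsilon_B}T}$.

**Theorem 4.** *For every regular tree, every baseline and every $B\ge1$,*
$$2^{-12}\min\{T,r(B)\}\le R^*(B)\le\min\big\{T,\ 121\log K\,\log(eT)\,r(B)\big\}.$$

*Proof.* Write $r=r(B)$. For the upper bound, we may assume $\Lambda_0^2r<T$. Take $\epsilon=\epsilon_B/\Lambda_0^2$. Since $\epsilon_Br\ge1$, we have $\epsilon\ge1/T$. By Lemma 1,
$$D_\epsilon\le\Lambda_0^2D_{\epsilon_B}=\Lambda_0^2r^2/T\le T.$$
Theorem 2 and (8) now give regret at most $\Lambda_0^2r$ against all strategies, and at most $\epsilon\Lambda_0^2r=\epsilon_Br\le B$ against $q$.

For the lower bound, suppose first that $r\le T$. If $\epsilon_B\le2^{-12}$, apply Theorem 3 with $\epsilon=2^{12}\epsilon_B$. Lemma 1 gives $r/64\le\sqrt{D_\epsilon T}\le T$, so
$$R^*(B)\ge\frac r{2^{11}}-\frac B\epsilon=\frac r{2^{12}}.$$
If $\epsilon_B>2^{-12}$, apply it with $\epsilon=1$, and use $\sqrt{KT}\ge\sqrt{\epsilon_B}\,r\ge r/64$.

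Suppose now that $r>T$. If $K\ge T$, the choice $\epsilon=1$ gives $R^*(B)\ge T/32$. Otherwise, by continuity, $r(B')=T$ for some $B'>B$, and $R^*(B)\ge R^*(B')\ge2^{-12}T$. ∎

For $B=1$, we have $r^2=TD_{1/r}$, so (9) gives $r\ge\frac12\min\{T,\sqrt{D_0T}\}$. Hence (10), capped at $T$, is optimal up to its logarithmic factor for every baseline. In particular, a unit budget forces linear regret unless the baseline has full support.

For a deterministic baseline and $B\le\sqrt{KT}$, we have $r(B)\in[KT/(2B),KT/B]$. This extends the trade-off of Lattimore (2015) to every regular tree.

## 5 The Multi-Armed Case

For $K$-armed bandits, the logarithmic factors can be determined as well. Write $q_a=q(a)$ and define
$$\Gamma(R)=\frac TR\sum_{a=1}^K\exp\Big(-\frac{q_aR^2}T\Big).$$
This function decreases continuously from $\infty$ to $0$, and $\Gamma(cR)\le\Gamma(R)/c$ for $c\ge1$. Since $1/q_a=1+\chi^2(e_a\|q)$, each exponential is a Gaussian tail at the variance with which the baseline's own samples estimate the total loss of arm $a$.

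**Theorem 5.** *For every $K\ge2$, $T\ge1$, baseline $q$ and budget $B>0$,*
$$R^*(B)=\Theta\Big(\min\big\{T,\ \sqrt{KT}+\Gamma^{-1}(B)\big\}\Big),$$
*with universal constants.*

The theorem follows from the next two propositions.

**Proposition 6.** *If $\sqrt{KT}\le R\le T/8$, some learner guarantees $R_T(q)\le5\Gamma(R)$ and $\max_wR_T(w)\le25R$.*

*Proof.* Set
$$\Delta=\frac RT,\qquad\mu=\frac T{R^2}\le\frac1K,\qquad\mu_a=\mu e^{-q_a/\mu},\qquad\sigma=\frac12\sum_a\mu_a\le\frac12.$$
We will use the relations
$$\frac1{\mu\Delta}=R,\qquad R\sum_a\mu_a=\Gamma(R)\le R,\qquad\mu\le q_a+\mu_a\le\mu_ae^{2q_a/\mu}.\tag{12}$$
The last pair follows from $e^{-x}\ge1-x$ and $1+xe^x\le e^{2x}$.

Let $h_a(s)=\Delta s(|s-q_a|+\mu_a)$, and let $\psi_a$ satisfy $\psi_a''=1/h_a$ on $(0,\infty)$. This function extends continuously to $0$, where its derivative tends to $-\infty$. The Bregman divergence of $\sum_a\psi_a$ is
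$$d(w,p)=\sum_ad_a(w(a),p(a)),\qquad d_a(y,x)=\int_x^y\frac{y-s}{h_a(s)}\,ds.$$

We run mirror descent over the simplex, starting from $p_1(a)=(1-\sigma)q_a+\mu_a/2$:
$$p_{t+1}=\arg\min_p\ \langle p,g_t\rangle+d(p,p_t),\qquad g_t(a)=\frac{\ell_t(a)\mathbb I\{Z_t=a\}}{p_t(a)}+6\Delta\,\mathbb I\{p_t(a)>q_a\}.$$
The iterates are positive. The three-point identity for Bregman divergences gives
$$\sum_t\langle p_t-w,g_t\rangle\le d(w,p_1)+\sum_t\big(\langle p_t-p_{t+1},g_t\rangle-d(p_{t+1},p_t)\big).$$

*Stability.* Fix $t$ and $a$, and write $x=p_t(a)$. Coordinate $a$ contributes at most $F(g_t(a))$ to the last sum, where
$$F(g)=\sup_{y>0}\big[(x-y)g-d_a(y,x)\big].$$
For $g\ge0$, the maximizer $y(g)$ satisfies $y(0)=x$ and $y'=-h_a(y)$. Hence $F(0)=F'(0)=0$ and $F''(g)=h_a(y(g))$.

Moreover, $y(g)\le x$, and the logarithm of $|y(g)-q_a|+\mu_a$ changes at rate at most $\Delta y(g)\le\Delta x$. Therefore $F''(g)\le h_a(x)e^{\Delta xg}$. Since $xg_t(a)\le2$, $\Delta\le1/8$ and $\mathbb E_tg_t(a)^2\le4/x$,
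$$\mathbb E_tF(g_t(a))\le2e^{1/4}h_a(x)/x\le3\Delta\big(|p_t(a)-q_a|+\mu_a\big).$$

The inner product of the surcharge with $p_t-q$ is $6\Delta\sum_a(p_t(a)-q_a)_+=3\Delta\|p_t-q\|_1$. This cancels the first part of the stability bound. Its inner product with $w-q$ is at most $6\Delta$. We conclude that
$$R_T(q)\le d(q,p_1)+3\Gamma(R),\qquad R_T(e_a)\le d(e_a,p_1)+3\Gamma(R)+6R.\tag{13}$$

*Distance to the baseline.* If $p_1(a)\le q_a$, then
$$d_a(q_a,p_1(a))\le\frac1\Delta\log\frac1{1-\sigma}\le\frac{2\sigma}\Delta.$$
These terms sum to at most $2K\sigma/\Delta\le\Gamma(R)$.

If $p_1(a)>q_a$, the interval of integration has length at most $\mu_a/2$. The integrand is at most $1/(\Delta\max\{q_a,\mu_a\})\le2R$ in absolute value. These terms also sum to at most $\Gamma(R)$. So $d(q,p_1)\le2\Gamma(R)$, which gives the first claim.

*Distance to an arm.* For $b\ne a$, (12) gives
$$d_b(0,p_1(b))\le\frac1\Delta\Big(\log\frac{q_b+\mu_b}{\mu_b}+\frac12\Big)\le2Rq_b+\frac1{2\Delta}.$$
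These terms sum to at most $2.5R$.

For coordinate $a$, put $y=q_a+\mu_a\ge\mu$, so that $p_1(a)\ge y/2$. Splitting the integral at $2y$,
$$\Delta\,d_a(1,p_1(a))\le\frac2y\int_{y/2}^{2y}\frac{ds}{|s-q_a|+\mu_a}+\int_{2y}^\infty\frac{2\,ds}{s^2}\le\frac4y\log\frac{3y}{\mu_a}+\frac1y\le\frac{4\log3+9}\mu.$$
Thus $d(e_a,p_1)\le16R$, and (13) gives $R_T(e_a)\le25R$. ∎

**Proposition 7.** *Let $\sqrt T\le R\le T/32$. If a learner guarantees $R_T(q)\le B$ and $\max_wR_T(w)\le R$, then $B\ge\Gamma(8000R)$.*

*Proof.* Set $\Delta=8R/T\le1/4$. In environment $P_0$, the loss of each arm $a$ is Bernoulli with mean $\frac12+\Delta\mathbb I\{p_t(a)>q_a\}$. Then
$$B\ge\Delta\sum_a\mathbb E_0\sum_t\big(p_t(a)-q_a\big)_+.\tag{14}$$

Fix an arm with $q_a\le1/2$. Environment $P_a$ follows the same rule, except that arm $a$ always has mean $\frac12-\Delta$. Let $S_t=\sum_{i\le t}p_i(a)$. The regret against $a$ in this environment is at least $\Delta\,\mathbb E_a[T-S_T]$, so $\mathbb E_a[T-S_T]\le T/8$.

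Put $m=q_aT+1/(44\Delta^2)\le3T/4$ and $E=\{S_T\ge m\}$. By Markov's inequality, $P_a(E)\ge1/2$.

Consider the observations from the rounds with $S_t<m$. This condition is decided before round $t$, and these observations determine whether $E$ occurs. A pull of arm $a$ contributes at most $4\Delta^2/(3/16)\le22\Delta^2$ to the KL-divergence, and other pulls contribute nothing. By the chain rule, the divergence between the laws of these observations under $P_a$ and $P_0$ is at most $22\Delta^2m$. Inequality (3) yields
$$P_0(E)\ge\frac14e^{-44\Delta^2m}=\frac1{4e}\exp\Big(-\frac{2816\,q_aR^2}T\Big).$$

On $E$, we have $\sum_t(p_t(a)-q_a)_+\ge1/(44\Delta^2)$. At most one arm has $q_a>1/2$, and its exponential term is the smallest, so omitting it loses at most half of the sum. Substituting into (14),
$$B\ge\frac T{2816\,eR}\sum_{a=1}^K\exp\Big(-\frac{2816\,q_aR^2}T\Big)\ge\Gamma(8000R).\qquad∎$$

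*Proof of Theorem 5.* For the upper bound, take $R=\max\{\sqrt{KT},5\Gamma^{-1}(B)\}$, so that $5\Gamma(R)\le B$. If $R\le T/8$, use Proposition 6. Otherwise, play $q$.

For the lower bound, let $R'$ be a regret guarantee achievable with budget $B$. Theorem 3 with $\epsilon=1$ gives
$$32R'\ge\min\{T,\sqrt{KT}\}\ge\sqrt T.$$
Either $32R'>T/32$, or Proposition 7 applies with $R=32R'$ and gives $256000R'\ge\Gamma^{-1}(B)$. ∎

**Corollary 8.** *For every baseline with $\delta=\min_aq_a>0$ and every $T\ge\delta^{-2}$,*
$$R^*(1)=\Theta\Big(\sqrt{T\log T/\delta}\Big).$$

*Proof.* Write $R=\sqrt{xT/\delta}$. Since $K\le1/\delta\le\sqrt T$,
$$T^{1/4}x^{-1/2}e^{-x}\le\Gamma(R)\le T^{3/4}x^{-1/2}e^{-x}.$$
The solution of $\Gamma(R)=1$ therefore has $x\in[\frac16\log T,\log T]$. Finally, $\sqrt{KT}\le\sqrt{T\log T/\delta}\le T$, so Theorem 5 gives the claim. ∎

For the uniform baseline and $T\ge K^2$, the optimal regret under a unit budget is thus $\Theta(\sqrt{KT\log T})$, where the bound of Müller et al. (2025) gives $\widetilde O(K\sqrt T)$. For a deterministic baseline, Theorem 5 gives $\Theta(\min\{T,\sqrt{KT}+KT/B\})$ against adversarial losses, with no logarithmic factor.

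## 6 Conclusions and Future Directions

We have shown that the price of protecting a baseline under bandit feedback is set by the capacity of its $\epsilon$-greedy perturbations. The characterization is tight up to logarithmic factors on regular game trees, and we have sharpened it to universal constants for multi-armed bandits.

Three questions remain. First, Theorem 4 leaves a factor of order $\log K\log T$, and one may look for an analogue of $\Gamma$ on general trees. Second, our lower bounds use adaptive adversaries, as is natural for an opponent in a repeated game; we have not determined the trade-off against oblivious ones. Third, the lower bounds let the adversary choose the losses. In a fixed game with known payoffs, where only the value must be protected, the price may be lower.

## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

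Y. Bai, C. Jin, S. Mei, and T. Yu. Near-optimal learning of extensive-form games with imperfect information. In *ICML*, 2022.

L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In *COLT*, 2021.

A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv preprint, 2024.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72:21–37, 2008.

C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, and M. Valko. Adapting to game trees in zero-sum imperfect information games. In *ICML*, 2023.

C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, and M. Valko. Local and adaptive mirror descents in extensive-form games. In *NeurIPS*, 2024.

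S. Ganzfried and T. Sandholm. Safe opponent exploitation. *ACM Transactions on Economics and Computation*, 3(2), 2015.

T. Hu, L. Cai, and E.-V. Vlatakis-Gkaragkounis. Prudent-Banker: No extra fees for baseline safety in adversarial bandits with and without delays. arXiv:2605.23351, 2026a.

T. Hu, L. Cai, and E.-V. Vlatakis-Gkaragkounis. Three worlds for the price of a logarithm: Baseline-protected best-of-both-worlds combinatorial semi-bandits. arXiv:2610.36245, 2026b.

A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. In *COLT*, 2022.

W. M. Koolen. The Pareto regret frontier. In *NeurIPS*, 2013.

T. Kozuno, P. Ménard, R. Munos, and M. Valko. Learning in two-player zero-sum partially observable Markov games with perfect recall. In *NeurIPS*, 2021.

A. S. Kyle. Continuous auctions and insider trading. *Econometrica*, 53(6):1315–1335, 1985.

T. Lattimore. The Pareto regret frontier for bandits. In *NeurIPS*, 2015.

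A. Müller, J. Schneider, S. Skoulakis, L. Viano, and V. Cevher. Best of both worlds: Regret minimization versus minimax play. In *ICML*, 2025.

A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. In *NeurIPS*, 2014.

D. van der Hoeven, A. Cutkosky, and H. Luo. Comparator-adaptive convex bandits. In *NeurIPS*, 2020.

Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. In *ICML*, 2016.
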